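# OPTIMAL HITTING TIMES IN STOCHASTIC ROOT FINDING WITH CONSTANT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A root, uniformly distributed on $(0,1)$, is sought through questions that an oracle answers correctly with a known constant probability $p\in(1/2,1)$. Probabilistic bisection places a query within $\delta$ of the root after at most $r^{-1}\log(1/\delta)$ answers on average, where $r$ is the capacity of the oracle. We prove that no policy asking left-or-right questions improves on this by more than an additive constant depending only on $p$. Under common random numbers, the number of queries that any such policy saves has an exponential tail, uniformly in $\delta$. Both statements fail for slightly richer questions. If a yes-or-no question may cut the domain at $k\ge2$ points, with $k$ fixed, then the optimal expected saving is $(k-1+o(1))\,r^{-1}\log\log\log\log(1/\delta)$ as $\delta\to0$.

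## 1 INTRODUCTION

In a stylized *stochastic root-finding problem*, each measurement reports on which side of a chosen point the root $X^*$ lies, and the report is correct with probability $p$. The probabilistic bisection algorithm of Horstein (1963) always measures at the posterior median. Waeber, Frazier, and Henderson (2011), hereafter WFH, give three results on its efficiency for constant $p$ and a uniform prior. It minimizes the expected posterior entropy. Its queries reach an interval $[X^*-\delta,X^*+\delta]\subseteq(0,1)$ in expected time at most $r^{-1}\log(1/(2\delta))$ (their Theorem 5). Its closest query approaches the root at every exponential rate below $r$ (their Theorem 6). Here logarithms are natural, $q=1-p$, and
$$r=p\log(2p)+q\log(2q).$$

We ask how much another policy can improve on the last two results. Entropy optimality does not settle this, because a policy can hit the root without knowing that it has done so. Write $L=\log(1/\delta)$, and let $\tau$ be the hitting time. The best earlier lower bound we know comes from coding theory. A left-or-right policy defines a zero-error feedback code with termination for about $1/(2\delta)$ messages, so the converse of Polyanskiy, Poor, and Verdú (2011) gives
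$$r\,\mathbb E[\tau]\ge L-\log L-O(1).$$
The term $\log L$ accounts for information carried by the time of the hit.

We remove this term, and show that probabilistic bisection is optimal up to a constant even when policies are compared on the same sample path. No argument that ignores the shape of the questions can prove this. Already with questions of the form "is the root in $[x,y]$?" the saving is unbounded. For a uniform root and questions with $k\ge2$ cut points, we find that the optimum is
$$r\,\mathbb E[\tau]=L-(k-1+o(1))\log\log\log L.$$

Other criteria for noisy search have been studied extensively. For geometric error bounds see Burnashev and Zigangirov (1974) and Waeber, Frazier, and Henderson (2013). For entropy loss see Jedynak, Frazier, and Sznitman (2012), and for unknown, nonconstant $p$ see Frazier, Henderson, and Waeber (2019). Ben-Or and Hassidim (2008), Dereniowski, Łukasiewicz, and Uznański (2021), Gu and Xu (2023), and Gretta and Price (2023) study a searcher who must stop and name the target, which is a different task from hitting it. Our sample-path comparison is in the spirit of competitive optimality in source coding (Cover 1991).

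The idea behind both of our bounds is that $k$ cuts can keep substantial posterior weight in at most $k$ disjoint intervals. With one cut, the posterior density therefore reaches the height needed for a hit at essentially one time. With two cuts, a small part of the posterior can be sent ahead and searched first, and this can be repeated on the order of $\log\log L$ times. Proofs are given in the appendices.

## 2 PROBLEM STATEMENT

Fix $p\in(1/2,1)$, an integer $k\ge1$, and $\delta\in(0,1/2)$. The model is as follows.

- The root $X^*$ is uniform on $(0,1)$. The sequences $(U_n)_{n\ge1}$ and $(V_n)_{n\ge0}$ are iid uniform, independent of each other and of $X^*$.
- At step $n$, a *$k$-cut policy* chooses between one and $k$ points of $(0,1)$, called *cuts*. It also chooses a union $B_n$ of some of the intervals into which these cuts divide $(0,1)$.
- The oracle returns an answer $Y_n$ to the question "is $X^*\in B_n$?" The answer is correct exactly when $U_n<p$.
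- Question $n+1$ is determined by $\mathscr F_n=\sigma(V_0,\dots,V_n,Y_1,\dots,Y_n)$. The policy may depend on $p$ and $\delta$.
- The *hitting time* is
$$\tau=\inf\{n\ge0:\text{some cut of question }n+1\text{ is within }\delta\text{ of }X^*\}.$$

The case $k=1$ is the Bayesian, constant $p$ setting of WFH. A superscript $\mathrm B$ marks quantities belonging to probabilistic bisection started from the uniform prior. Two policies are always compared using the same $X^*$ and the same $(U_n)$, so they receive wrong answers at the same steps.

We put $b=\log(p/q)$. The letters $c$ and $C$ denote positive constants that depend only on $p$ and $k$ and may change from line to line.

## 3 LOWER BOUNDS

### 3.1 Bayesian Posterior

It is convenient to leave the posterior unnormalized. Set $w_0\equiv1$. Obtain $w_n(x)$ by multiplying $w_{n-1}(x)$ by $2p$ if $x$ agrees with answer $n$, and by $2q$ otherwise. The *weight* of a set $I$ is $W_n(I)=\int_Iw_n$. Write $\Lambda_n=W_n((0,1))$ and $\Lambda_n^*=\max_{m\le n}\Lambda_m$. The cuts of the first $n$ questions divide $(0,1)$ into *pieces*, and $w_n$ is constant on each piece.

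Let $\mathbb Q$ be the law under which the answers are fair coin tosses, independent of $(V_n)$. Then $w_n(x)$ is the likelihood ratio of root $x$ against $\mathbb Q$. Hence, for every nonnegative function $G$ determined by $\mathscr F_n$,
$$\mathbb E[G(X^*)]=\mathbb E_{\mathbb Q}\int_0^1G(x)w_n(x)\,dx.\tag{1}$$
The same holds at bounded stopping times. Under $\mathbb Q$, the weight of a set is a martingale from the time the set is chosen.

At the root,
$$\log w_n(X^*)=S_n:=\sum_{i\le n}\big(\mathbb 1\{U_i<p\}\log(2p)+\mathbb 1\{U_i\ge p\}\log(2q)\big).$$
The random walk $S_n$ has drift $r$, has steps bounded by $b$, and is the same for every policy.

Under probabilistic bisection $\Lambda_n=1$. For $n\le\tau^{\mathrm B}$, the piece containing $X^*$ has length at least $\delta$. Together with Wald's identity, this gives the following form of the WFH bound:
$$S_n\le L\ \text{ for all }n\le\tau^{\mathrm B},\qquad \mathbb E[\tau^{\mathrm B}\mid X^*]\le L/r.\tag{2}$$

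### 3.2 Analysis of Arbitrary Policies

The first two results show that probabilistic bisection can be improved only by constants, for a fixed accuracy (Theorem 1) and for a fixed budget (Theorem 2). The third is the estimate behind our lower bounds on hitting times.

**Theorem 1** For every $\delta\in(0,1/2)$ and every one-cut policy,
$$\mathbb P(\tau^{\mathrm B}>\tau+m)\le Ce^{-cm}\quad(m=0,1,\dots),\qquad\text{and}\qquad\mathbb E[\tau]\ge L/r-C.$$

Thus Theorem 5 of WFH is sharp up to an additive constant among all left-or-right policies. This holds on average over the root, and therefore also for the worst-case root. The first inequality also covers risk-sensitive criteria. For example, it gives $\mathbb P(\tau^{\mathrm B}>n+m)\le\mathbb P(\tau>n)+Ce^{-cm}$ for every deadline $n$.

**Theorem 2** Take any $k$-cut policy, any $n\ge0$, and any $\mathscr F_n$-measurable estimate $\hat X_n$. Let $M_n$ be the distance from $X^*$ to the nearest point among $\hat X_n$ and the cuts of the first $n$ questions. Let $R_n^{\mathrm B}$ be the absolute error of the median of probabilistic bisection after $n$ answers. Then
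$$\mathbb P(M_n\le tR_n^{\mathrm B})\le Ct^{c},\qquad 0<t<1.$$

So a competitor may select its best point in hindsight, as in Theorem 6 of WFH, and still gains only a factor that is bounded in probability, uniformly in $n$. Theorem 2 makes no claim about expected errors, which can be dominated by rare paths.

**Proposition 3** Let $H=(\log\log(L+16))^{k-1}$. For every $k$-cut policy and every $j\ge0$,
$$\mathbb P(\tau<\infty,\ S_\tau\le L-j)\le CH(1+j)^2e^{-j}.$$

By (1), a hit with $S_n\le L-j$ has probability at most $2ke^{-j}$ at any one time $n$. The difficulty is that the time at which $S_n$ passes a given height is spread over about $\sqrt L$ values. We show that an observer who sees only the answers can confine this time, with high probability, to a much smaller set. For $k=1$, the size of that set does not depend on $L$.

## 4 A FASTER ALGORITHM WITH SEVERAL CUTS

The factor $H$ in Proposition 3 reflects a real saving, which the following algorithm attains.

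### 4.1 Algorithm Description

Let $k\ge2$ and let $L$ be large. Set $g_0=\lceil\log^2L\rceil$ and $g_{i+1}=g_i^{17}$. Let $h$ be the largest integer with $g_{h+1}\le L$, so that $h\asymp\log\log L$. Define
$$N(i,\kappa)=\sum_{j<\kappa}\binom ij,\qquad N=N(h,k)\asymp h^{k-1},\qquad\lambda=L-\log N+1.$$
These numbers satisfy $N(i,\kappa)=N(i-1,\kappa)+N(i-1,\kappa-1)$, the recursion familiar from the egg-dropping puzzle.

The algorithm maintains a row of at most $k$ adjacent intervals, called *clusters*, numbered from the left. In an odd-numbered cluster, the *coordinate* of a point is the fraction of the cluster's weight to its left. In an even-numbered cluster, it is the fraction to its right. The *profile* of a cluster $K$ is $\log w_n$, viewed as a right-continuous function of the coordinate. Its *level* $\ell(K)$ is the value of the profile at $1/2$.

Each question puts one cut in each cluster, and $B_n$ is the union of the first, third, fifth, and so on, of the resulting intervals. Thus $B_n$ meets each cluster in the part whose coordinates are below the cut.

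A step is *regular* if all cuts are at coordinate $1/2$. A regular step preserves the weight of every cluster. It adds the same function to all profiles and then transforms all coordinates by the same increasing map. A *rest* consists of $g_0$ regular steps.

Regular steps keep the clusters moving together, so a perturbation is needed to separate their levels. A *round of size $\eta$* acts on the two rightmost clusters. Choose $\eta'\in[\eta,2\eta]$ so that both
$$a=\frac12+\eta'\qquad\text{and}\qquad a'=\frac12+\frac{2p\eta'}{1+2(p-q)\eta'}\tag{3}$$
are farther than $\eta/(5g_0)$ from the current coordinates of the cuts made in the last rest. Then select one of the two clusters by a fair coin. Take one step with that cluster cut at coordinate $a$ and all others at $1/2$, and finish with a rest.

A suitable $\eta'$ exists when $\eta$ is small. There are at most $g_0$ coordinates to avoid, and both expressions in (3) have derivative at least $1$ in $\eta'$. The excluded values therefore have measure at most $4\eta/5$.

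The procedure $\mathrm{Search}(i,\kappa)$ acts on the rightmost cluster $K$, whose *nominal weight* is $N(i,\kappa)/N$.

1. If $i=0$ or $\kappa=1$, take rests until $\ell(K)>\lambda+g_0^2$. Remove $K$ from the row and return.
2. Otherwise, split $K$ into a left part $K'$ and a right part $K''$, with weights in the ratio $N(i-1,\kappa):N(i-1,\kappa-1)$. Take a rest.
3. Perform rounds of size $g_i^{-8}$ until $\ell(K'')-\ell(K')\ge g_i$. If $g_i^{14}$ rounds do not suffice, *abort*: leave the row as it is and take only rests from then on.
4. Call $\mathrm{Search}(i-1,\kappa-1)$ on $K''$, and then $\mathrm{Search}(i-1,\kappa)$ on $K'$.

The algorithm runs $\mathrm{Search}(h,k)$ on $(0,1)$ and asks arbitrary questions if the row becomes empty. At time $n_0=\lceil2L/r\rceil$, whatever its state, it starts probabilistic bisection afresh. A call with parameter $\kappa$ has $k-\kappa$ clusters to its left, so no question has more than $k$ cuts.

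### 4.2 Algorithm Analysis

Call a cluster of nominal weight $1/N$ a *leaf*. The algorithm arranges for the $N$ leaves to reach level $\lambda$ one at a time. A leaf containing the root is too light to reach that level without a hit, which saves about $(\log N)/r$ queries. No policy saves appreciably more.

**Theorem 4** Fix $k\ge2$. For all sufficiently small $\delta$, the algorithm of Section 4.1 satisfies
$$r\,\mathbb E[\tau]\le L-(k-1)\log\log\log L+C,$$
while every $k$-cut policy satisfies
$$r\,\mathbb E[\tau]\ge L-(k-1)\log\log\log L-2\log\log\log\log L-C.$$

## 5 CONCLUSIONS AND OPEN QUESTIONS

For constant $p$ and a uniform root, probabilistic bisection has the best hitting time among left-or-right policies up to an additive constant, both in expectation and under common random numbers. Each further cut is worth one quadruple logarithm of $1/\delta$, divided by $r$. This saving is too small to matter in practice, but it shows that optimality up to a constant holds exactly when $k=1$. Three questions remain.

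- What is the best constant in Theorem 1, particularly as $p\to1/2$?
- Can the last iterated logarithm in Theorem 4 be removed?
- What is the analogue of Theorem 1 for general priors? Even without noise, common near-optimal search trees need not be within a constant of optimal (Allen 1982).

## A PROOFS OF THE LOWER BOUNDS

Put $\rho=(\sqrt{2p}+\sqrt{2q})/2<1$ and $\gamma=\rho^{1/(k+1)}$. For two intervals and median queries, the first lemma is close to the geometric decay of posterior tail mass used by Waeber, Frazier, and Henderson (2013).

**Lemma 1** Under a $k$-cut policy, choose at most $J$ disjoint intervals at a bounded $(\mathscr F_n)$-stopping time $\sigma$. At time $\sigma+t$, with $t$ fixed, discard all but the $k$ heaviest. Let $R$ be the discarded weight. Then
$$\mathbb E_{\mathbb Q}[R^{1/2}\mid\mathscr F_\sigma]\le J^{k+2}\gamma^t\Lambda_\sigma^{1/2}.$$
Consequently, for $\beta\ge1$,
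$$\mathbb P(X^*\text{ is discarded},\ \Lambda_{\sigma+t}\le\beta)\le\beta J^{k+2}\gamma^t.$$

*Proof.* Fix $k+1$ of the intervals and consider $\prod_IW_n(I)^{1/(2k+2)}$. One step multiplies each weight by a factor of conditional $\mathbb Q$-mean one. At least one of the intervals has no cut in its interior, and the square root of its factor has mean $\rho$. By Hölder's inequality, the product contracts in conditional mean by the factor $\gamma$.

At time $\sigma+t$, the quantity $(R/J)^{1/2}$ is at most the product for the $k+1$ heaviest intervals. Summing over the at most $J^{k+1}$ choices proves the first claim. By (1), the probability in the second claim equals $\mathbb E_{\mathbb Q}[R;\Lambda_{\sigma+t}\le\beta]$, which is at most $\beta^{1/2}\mathbb E_{\mathbb Q}[R^{1/2}]$. Finally, $\mathbb E_{\mathbb Q}[\Lambda_\sigma^{1/2}]\le1$. □

**Lemma 2** Take a $k$-cut policy, real numbers $z\le L$ and $\beta\ge1$, and an integer $d\ge d_0(p,k)$. There is a random set of times $\mathcal T$, with $\{n\in\mathcal T\}\in\mathscr F_n$ and $|\mathcal T|\le CHd$ for every answer sequence, such that
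$$\mathbb P\big(\text{some }n\notin\mathcal T\text{ has }|S_n-z|\le1\text{ and }\Lambda^*_n\le\beta\big)\le C\beta H^2e^{-c\sqrt d}.$$

*Proof.* Define the forecast
$$\theta_n(x)=n+\frac{z-\log w_n(x)}{r}.$$
It is constant on pieces, and $\theta_n^*=\theta_n(X^*)$ is a centered random walk with bounded steps. Let $D_i=d^{(3/2)^i}$.

*Construction.* A *record* $(I,m,\theta,i)$ consists of a piece $I$ at time $m$, its forecast $\theta=\theta_m(I)$, and a *rank* $i$. Every record will satisfy
$$\theta-m\le7D_{i+1}.\tag{4}$$
The first record is $((0,1),0,z/r,i_0)$. Here $i_0$ is the largest $i\ge1$ with $6D_i\le z/r$, or $0$ if there is none. Note that $(i_0+1)^{k-1}\le CH$.

When a record of rank $0$ is created, add to $\mathcal T$ all times within $2d$ of $\theta$. When a record of rank $i\ge1$ is created, put it on a list and assign it the times
$$s=d\lfloor(\theta-5D_i)/d\rfloor,\qquad s^+=s+d\lceil D_i/d\rceil\le\theta-3D_i.$$
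Its *candidates* are the pieces $I'\subseteq I$ at time $s$ with $|\theta_s(I')-\theta|\le D_i$. By (4), there are at most $8kD_{i+1}$ of them. If the record is still listed at time $s^+$, *replace* it by the records $(I',s,\theta_s(I'),i-1)$ of the $k$ candidates that are then heaviest, or of all candidates if there are fewer.

The new records satisfy (4). For large $d$, the times they are assigned or add to $\mathcal T$ are at least $\theta-2D_i>s^+$. The construction is therefore adapted.

Replacements occur only at multiples of $d$. If they leave more than $k$ records on the list at time $n$, then *trim* the list at time $n+d$, before any further replacement, by keeping only the $k$ heaviest intervals. The listed intervals are always disjoint. There are at most $k$ of them just before replacements and at most $k^2$ just after.

*Counting.* Just before each time at which replacements occur, form the vector $(\nu_{i_0},\dots,\nu_1)$, where $\nu_i$ is the number of listed records of rank $i$. Successive vectors decrease strictly in lexicographic order, so none is repeated. The entries of each vector sum to at most $k$. There are at most $(i_0+1)^k$ such vectors, and for each $i$ at most $(i_0+1)^{k-1}$ of them have $\nu_i\ge1$.

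It follows that at most $CH$ records of each rank are created, and $|\mathcal T|\le CHd$. There are no trimmings when $k=1$, and there are at most $(i_0+1)^k\le CH^2$ when $k\ge2$.

*Exceptional events.* Apply Lemma 1 to each selection of candidates and to each trimming. The probability that one of them discards $X^*$ while $\Lambda\le\beta$ is at most
$$C\beta H\sum_{i\ge1}D_{i+1}^{k+2}\gamma^{D_i}+C\beta H^2\gamma^d\le C\beta H^2e^{-cd}.$$

Set $m_{i_0}=0$. For $i<i_0$, let $m_i$ be the time $s$ assigned to the record of rank $i+1$ that contains $X^*$, if there is one. These are stopping times for the filtration $\sigma(X^*,(V_j)_{j\ge0},U_1,\dots,U_n)$. We require, whenever $m_i$ is defined, that
$$|\theta^*_{m_i+t}-\theta^*_{m_i}|\le\begin{cases}D_i,&t\le14D_{i+1},\\ t/4,&t>14D_{i+1}.\end{cases}\tag{5}$$
By Hoeffding's maximal inequality, this fails with probability at most $\sum_iCe^{-c\sqrt{D_i}}\le Ce^{-c\sqrt d}$.

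*Conclusion.* Exclude these two events. Let $n$ satisfy $|S_n-z|\le1$ and $\Lambda_n^*\le\beta$, so that $|\theta_n^*-n|\le1/r$. Suppose $X^*$ lies in a record $(I,m,\theta,i)$ with $m\le n$, as it does for the first record.

If $t=n-m$ exceeded $14D_{i+1}$, then (4) and (5) would give $\theta_n^*\le n-t/4$, which is impossible for large $d$. Hence (5) gives $|n-\theta|\le D_i+1/r\le2D_i$. If $i=0$, then $n\in\mathcal T$.

If $i\ge1$, then $s^+<n$, so $\Lambda\le\beta$ through time $s^+$ and the record survives every trimming. The piece containing $X^*$ at time $s$ is a candidate by (5), and it is not discarded. So $X^*$ lies in a record of rank $i-1$ with time $s\le n$. Induction completes the proof. □

*Proof of Proposition 3.* For integers $j\ge\log H$ and $u\ge0$, let
$$E_{j,u}=\{\tau<\infty,\ L-j-1<S_\tau\le L-j,\ e^u\le\Lambda^*_\tau<e^{u+1}\}.$$
Use Lemma 2 with $z=L-j$, $\beta=e^{u+1}$ and $d=\lceil C_1(1+j+u)^2\rceil$. If $C_1$ is large enough, then $\mathbb P(E_{j,u},\tau\notin\mathcal T)\le Ce^{-j-u}$.

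The points within $\delta$ of a cut of question $n+1$ at which $w_n\le e^{L-j}$ have weight at most $2ke^{-j}$. By (1) and the maximal inequality for the $\mathbb Q$-martingale $\Lambda$,
$$\mathbb P(E_{j,u},\tau\in\mathcal T)\le2ke^{-j}\,\mathbb E_{\mathbb Q}\big[|\mathcal T|;\ \sup_n\Lambda_n\ge e^u\big]\le CH(1+j+u)^2e^{-j-u}.$$
Summing over $u$, and over the integers from $\lfloor j\rfloor$ upward, proves the proposition for real $j\ge1+\log H$. For smaller $j$ it is trivial. □

*Proof of Theorem 1 and of the lower bound in Theorem 4.* For the bounds on the mean, we may assume $\mathbb E[\tau]<\infty$. Wald's identity and Proposition 3 give
$$L-r\,\mathbb E[\tau]=\mathbb E[L-S_\tau]\le\int_0^\infty\min\{1,CH(1+j)^2e^{-j}\}\,dj\le\log H+2\log(1+\log H)+C.$$
This proves both bounds, since $H=1$ when $k=1$.

Now let $k=1$. On the event $\tau^{\mathrm B}>\tau+m$, (2) gives $S_{\tau+m}\le L$. So either $S_\tau\le L-rm/2$ or $S_{\tau+m}-S_\tau\le rm/2$. Proposition 3 bounds the probability of the first alternative by $Ce^{-cm}$, and Hoeffding's inequality does the same for the second. □

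*Proof of Theorem 2.* Let $\Phi_n=\sum_IW_n(I)^{1/2}$, summed over the competitor's pieces. Inserting one cut raises this sum by at most $\Lambda_n^{1/2}$. The answer then multiplies each term by a factor of $\mathbb Q$-mean $\rho$. Hence $\mathbb E_{\mathbb Q}\Phi_{n+1}\le\rho(\mathbb E_{\mathbb Q}\Phi_n+k)$, and so $\mathbb E_{\mathbb Q}\Phi_n\le k/(1-\rho)$.

In a piece $I$, the points within $t/w_n$ of an endpoint or of $\hat X_n$ have weight at most $\min\{W_n(I),4t\}\le2\sqrt{tW_n(I)}$. By (1),
$$\mathbb P(M_n\le te^{-S_n})\le C\sqrt t.\tag{6}$$

Now run probabilistic bisection. If its $m$th query lies strictly between $X^*$ and the median at time $n$, then $X^*$ is on the lighter side of that query. By Lemma 1, this has probability at most $C\gamma^{n-m}$. Thus, with probability at least $1-C\gamma^i$, at most $i$ queries lie between the two points.

In that case $w_n\ge e^{S_n-ib}$ between them, and so $R_n^{\mathrm B}\le e^{ib-S_n}$. Take $i=\lfloor\log(1/t)/(2b)\rfloor$ and apply (6) with $\sqrt t$ in place of $t$. □

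## B PROOF OF THE UPPER BOUND

Throughout, $L$ is large, so that in particular $16bN\le g_0$. Until the last paragraph, we consider only times up to $n_0$.

A *checkpoint* is time $0$ or the end of a rest. A *block* runs from one checkpoint to the next. It is *active* if it is a round or follows a split.

At the start of a rest, divide the coordinate range $(0,1)$ into *cells* at the jumps of all profiles. There are at most $kn_0+1$ cells. The *core* at the end of the rest is the longest image of a cell under the coordinate maps. We also use this word for the corresponding part of each cluster. At time $0$, the core is $(0,1)$.

On the core, the profiles differ by constants. Each jumps only at the cuts of that rest and has oscillation at most $bg_0$. During the rest, the lengths of the images of the cells evolve exactly as weights do under probabilistic bisection. Lemma 1 with one cut therefore gives, conditionally on the history before the rest,
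$$\mathbb E_{\mathbb Q}[1-|\text{core}|]\le(kn_0+1)^3\rho^{g_0/2}\le L^{-40}.\tag{7}$$

Let $\zeta$ be the first time at which one of the following conditions fails, with $\zeta=\infty$ if neither fails by time $n_0$.

- (i) Every cluster has weight within a factor $2$ of its nominal weight.
- (ii) At a checkpoint, the points of the clusters that are outside the current core, or were outside the previous core, have total weight at most $L^{-20}$.

**Lemma 3** $\mathbb Q(\zeta\le n_0)\le L^{-10}$.

*Proof.* By (7), the martingale property of weights and Markov's inequality, (ii) fails with probability at most $2n_0L^{-20}$.

For (i), follow the ancestors of a fixed leaf. The ratio of weight to nominal weight is unchanged by splits and by cuts at $1/2$. A cut at $a$ multiplies it by $1\pm2(p-q)\eta'$, with a fair sign. Along the line of ancestors, the squares of the round sizes sum to at most $\sum_{i\ge1}g_i^{14}g_i^{-16}\le2g_1^{-2}$.

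The logarithm of the ratio is thus a martingale plus a drift of total size $O(g_1^{-2})$. By Azuma's maximal inequality, the ratio leaves $[1/2,2]$ with probability at most $2e^{-cg_1^2}$. Sum over the $N$ leaves. □

**Lemma 4** At every checkpoint before $\zeta$, and not after an abort, each cluster that is not a leaf has level at most $\lambda-g_1/2$.

*Proof.* Before $\zeta$, the core has length at least $1-2NL^{-20}$, so it contains $1/2$ in its interior. On the core of a cluster, $\log w_n$ is therefore within $bg_0$ of the level.

By (i) and (ii), the core of a cluster meets the previous core of that cluster or of its parent. A block has at most $g_0+1$ steps. So a level changes by at most $4bg_0$ per block, where a new cluster is compared with its parent.

In a block that is not active, differences between levels do not change at all. Indeed, the image of the previous core still contains $1/2$ in its interior, and on that image the profiles differ by the same constants as before.

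A call $\mathrm{Search}(i,\kappa)$, including its subcalls, has at most $2Ng_i^{14}$ active blocks. During the call, a difference of levels therefore changes by at most
$$16bNg_0g_i^{14}\le g_i^{16}.\tag{8}$$

We now prove the following by induction on $i$. *If a call $\mathrm{Search}(i,\kappa)$ begins with $\ell(K)\le\lambda-g_{i+1}/2$, then throughout the call $K$ and its descendants have level at most $\lambda+2g_0^2$, and those that are not leaves have level at most $\lambda-g_1/2$.*

For a leaf, this follows from the stopping rule in step 1. Otherwise, during steps 2 and 3 both parts have level at most
$$\lambda-g_{i+1}/2+g_i^{16}\le\lambda-g_i/2.$$
So the induction hypothesis applies to the call on $K''$. At each checkpoint of that call, $K''$ or one of its descendants is present. By (8) and the lead established in step 3,
$$\ell(K')\le\lambda+2g_0^2-g_i+g_{i-1}^{16}\le\lambda-g_i/2.$$
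The hypothesis thus applies to the call on $K'$ as well. The initial call qualifies because $0\le\lambda-g_{h+1}/2$. □

**Lemma 5** The $\mathbb Q$-probability of an abort before $\zeta$ is at most $CN/g_1$.

*Proof.* Consider one execution of step 3. Write $g=g_i$, $\eta=g^{-8}$ and $G=\ell(K'')-\ell(K')$. Condition on the history at the start of a round that begins before $\zeta$, excluding the coin toss. On the core, the two profiles equal $\psi$ and $\psi+G$. Extend $\psi$ to $(0,1)$ without adding jumps.

For a cut at coordinate $x$ and an answer $y$, let $\mu_{x,y}(u)\in\{2p,2q\}$ be the multiplier at coordinate $u$. Define
$$\Gamma_{x,y}(u)=\frac{\int_0^u\mu_{x,y}}{\int_0^1\mu_{x,y}},\qquad\psi_{x,y}=(\psi+\log\mu_{x,y})\circ\Gamma_{x,y}^{-1},\qquad Z_y=\psi_{a,y}-\psi_{1/2,y}.$$
Let $\chi=1$ if the coin selects $K''$, and $\chi=-1$ otherwise. The maps $\Gamma_{x,y}$ have bounded slopes. So after the first step of the round, with answer $Y$, the difference of the two profiles equals $G+\chi Z_Y$ outside a set of coordinates of measure at most $CNL^{-20}$.

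In the rest that follows, the image of a cell $I$ has expected length $|I|$. By (7),
$$\sum_I\big|\,\mathbb Q(\text{the image of }I\text{ is the core})-|I|\,\big|\le2L^{-40}.$$
Whenever the new core is longer than $1/2$, the new value of $G$ is the profile difference on the cell that became the core. Hence the increment of $G$ is within total variation distance $L^{-18}$ of $\chi Z_Y(u)$, where $\chi$, $Y$ and $u$ are independent and $u$ is uniform on $(0,1)$. This variable is symmetric and is bounded by $2bg_0\le g$.

We next bound its variance from below. Let $y$ be "yes" and put $\varepsilon=\eta/(5g_0)$. Direct calculation from (3) gives
$$\Gamma_{a,y}(a)=\Gamma_{1/2,y}(a')=\frac{2pa}{1+2(p-q)\eta'}=:v.$$
By the choice of $\eta'$, and since $a'-1/2>\varepsilon$, the function $\psi+\log\mu_{1/2,y}$ is constant within $\varepsilon$ of $a'$. Within $\varepsilon$ of $a$, the function $\psi+\log\mu_{a,y}$ has a single jump, of size $b$, located at $a$.

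Both coordinate maps have slope at least $q$. So $Z_y$ is constant on each of $(v-q\varepsilon,v)$ and $(v,v+q\varepsilon)$, and its two values differ by $b$. The variance is therefore at least $q\varepsilon b^2/8\ge cg^{-9}$.

Couple the increments of $G$, round by round, with those of a martingale that starts at $0$ and has these symmetric conditional laws. If the coupling fails, the rounds end, or $\zeta$ occurs, continue the martingale with fair $\pm1$ steps. The coupling fails with probability at most $g^{14}L^{-18}\le1/g$.

By optional stopping, the martingale leaves $(-g^2,2g)$ at the lower end with probability at most $3/g$. Its expected exit time is at most $Cg^4\cdot g^9$. It therefore reaches $2g$ within $g^{14}$ rounds with probability at least $1-C/g$. Initially $G\ge-8bg_0\ge-g$, so this execution aborts before $\zeta$ with probability at most $C/g$. Step 3 is executed fewer than $N$ times. □

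*Proof of the upper bound in Theorem 4.* Let $\mathcal E$ be the union of the following three events:

- at some checkpoint, $X^*$ is in a cluster but outside its core;
- $\zeta\le n_0$, and $X^*$ is in a cluster during step $\zeta$;
- $S_{n_0}\le L+1$.

The first has probability at most $n_0L^{-40}$, by (1) and (7). The clusters have total weight at most $4$ at time $\zeta$, so the second has probability at most $4L^{-10}$, by (1) and Lemma 3. The third has probability at most $e^{-cL}$. Thus $\mathbb P(\mathcal E)\le L^{-2}$.

Let $\mathcal A$ be the event that an abort occurs before $\zeta$ while $X^*$ is in a cluster. By (1), condition (i) and Lemma 5, $\mathbb P(\mathcal A)\le CN/g_1$.

Suppose $X^*$ is in a cluster $K$ during step $n$, and $\tau\ge n\ge1$. Then $K$ contains a cut of step $n$, but no cut so far is within $\delta$ of $X^*$. So $K$ contains an interval of length $\delta$ on which $w_n=e^{S_n}$, and
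$$\delta e^{S_n}\le W_n(K).\tag{9}$$

Now work outside $\mathcal E$. Every step during which $X^*$ is in a cluster then precedes $\zeta$.

On $\mathcal A$, the root remains in clusters of weight at most $2$ through time $n_0$. By (9), $S_n\le L+\log2$ for all $n\le\tau\wedge n_0$. Hence $\tau<n_0$ and $S_\tau\le L+1$.

Outside $\mathcal A$, let $T\le n_0$ be the first time with $S_T>\lambda$. The root is still in a cluster during step $T$. Otherwise it was removed at a checkpoint $m<T$, where it lay in the core, and then $S_m>\lambda+g_0^2-bg_0>\lambda$. In particular, no abort has occurred before time $T$.

The cluster containing the root during step $T$ is a leaf. Otherwise Lemma 4, applied at the preceding checkpoint, would give
$$S_T\le\lambda-g_1/2+b(2g_0+1)<\lambda.$$
Its weight is therefore at most $2/N<\delta e^{\lambda}$. Now (9) forces $\tau<T$, and so $S_\tau\le\lambda$.

Since $L+1-\lambda=\log N$, Wald's identity yields
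$$r\,\mathbb E[\tau\wedge n_0]\le\lambda+\mathbb P(\mathcal A)\log N+bn_0\,\mathbb P(\mathcal E)=\lambda+o(1).$$
Applying (2) to the fresh start at time $n_0$ gives $\mathbb E[(\tau-n_0)^+]\le\mathbb P(\mathcal E)L/r=o(1)$. Finally, $\lambda=L-(k-1)\log\log\log L+O(1)$. □
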